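# Block Measurement Design for Gaussian Sources Is Uncomputable, Even in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The information-theoretic metric (ITM) of Wang *et al.* scores a noisy linear measurement $\tilde Y$ of a signal $Y$ by $I(X;\tilde Y)-\beta I(Y;\tilde Y)$, where $X$ is a relevant variable. Its optimum per measurement is studied for long blocks of independent samples of a jointly Gaussian source in Gaussian noise. For every rational $\beta<1$ under the energy constraint, and every rational $\beta<0$ under the orthonormality constraint, this optimum is shown to be uncomputable. No algorithm evaluates it to prescribed accuracy, even for well-conditioned rational covariances of one fixed, large dimension $n$, with $n/2$ measurements per sample. When the dimension may vary, approximation within a small constant is undecidable, and the same approximation is NP-hard for a single sample. Both results follow from a universality theorem that embeds quadratic optimization over noncommuting projections into the ITM.

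**Index Terms**—Information-theoretic metric, information bottleneck, projection design, Stiefel manifold, single-letter characterization, undecidability

## 1 Introduction

Linear measurement design for a Gaussian source usually ends in an eigenvalue problem. Signal recovery leads to principal components and waterfilling [2]. The Gaussian information bottleneck (IB), with no constraint on the projection, leads to canonical correlations [3]. These solutions are *single-letter*: nothing is gained by measuring many independent samples together, so a computation on one sample gives the fundamental limit.

Wang *et al.* [1] combined these goals in one metric, and imposed a fixed number of measurements together with an energy or an orthonormality constraint. They gave a waterfilling-like fixed-point condition for the first constraint. For the second, they solved the jointly Gaussian case at $\beta=0$ and $\beta\to-\infty$, and noted the difficulty of an analytic solution in between. Their work leaves open what the best achievable value is.

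We show that for block measurements this question has no algorithmic answer. There is a dimension $n_0$ in which the long-block optimum is not a computable function of the two covariance matrices of the source. This holds at every rational $\beta$ in the range considered in [1], apart from $\beta=0$ under orthonormality and the trivial range $\beta\ge1$ under the energy constraint. If the dimension is part of the input, even a fixed accuracy is unattainable, and the original one-sample problem is NP-hard to approximate. We also prove a limit to the phenomenon: under orthonormality with $\beta<0$, joint measurement gains at most $(1-\beta)/2$ nats per measurement.

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [4], [5], [6]. Closest in spirit is a recent proof that Gaussian network capacity is uncomputable [7], which also works with games and projective measurements. Uncomputability for channels with memory appears in [8]. Our problem has a single linear encoder and no memory. The games of [4], [5] grow with the input, so the fixed-dimension result needs a further construction. Exact membership in fixed-size quantum correlation sets is undecidable [9], but that statement does not exclude approximation to any accuracy.

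For a single sample, related NP-hardness results concern general quadratic programs on the Grassmannian [10] and the discrete IB [11]. The particular quadratic function that arises in our analysis has been studied in quantum chemistry [12].

Several of our devices have known antecedents. These are second-order perturbation gadgets [13], storing an input in the digits of a coefficient [14], quantum expanders [15], and Nikolov's rounding for subdeterminants [16].

Section 2 defines the problem and quotes the hardness results that we use. Section 3 states the universality theorem, and Section 4 the main results. Section 5 gives an example and two applications, and Section 6 concludes. Proofs are in the Appendix.

## 2 Information-Theoretic Framework for Block Measurements

### 2.1 Problem Statements

Let $(X,Y)$ be jointly Gaussian with $Y\in\mathbb R^n$, and write $A=\Sigma_Y$ and $B=\Sigma_{Y|X}$. Every pair $0\prec B\preceq A$ occurs in this way. We stack $N$ independent samples as $(X^N,Y^N)$ and observe
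$$\tilde Y\sim\mathcal N(\Phi Y^N,I_M),\qquad \Phi\in\mathbb R^{M\times nN}.$$
Put $w=1-\beta$ and $Q=\Phi^T\Phi$. The metric $\mathcal{ITM}(\Phi)=I(X^N;\tilde Y)-\beta I(Y^N;\tilde Y)$ is then given, in nats, by
$$2\,\mathcal{ITM}(\Phi)=w\log\det\big(I+Q(A\otimes I_N)\big)-\log\det\big(I+Q(B\otimes I_N)\big).\tag{1}$$
As in [1], a feasible $\Phi$ obeys either the *energy constraint* $\mathrm{tr}(\Phi\Phi^T)\le M$ or the *orthonormality constraint* $\Phi\Phi^T=I_M$.

With $m\le n$ measurements per sample, so that $M=mN$, define
$$V_N=\frac1{mN}\max_\Phi\mathcal{ITM}(\Phi),\qquad V_\infty=\sup_NV_N.$$
Thus $V_1$ is the design problem of [1]. Block-diagonal designs show that $NV_N$ is superadditive, so $V_N\to V_\infty$. Each $V_N$ can be computed to any accuracy by searching a compact set.

A *nontrivial setting* consists of a rational $\beta<1$ with the energy constraint, or a rational $\beta<0$ with the orthonormality constraint. In such a setting let $b=\min(1,w)/4$. We call a source *admissible* if $A$ and $B$ are rational and
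$$\tfrac b2I\preceq B\prec A\preceq2I.$$

### 2.2 Connections to Games

Throughout, a projection is a real symmetric idempotent matrix. We write $\tau$ for the trace divided by the dimension, and $\|Z\|_2=\tau(Z^TZ)^{1/2}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

A *game* with $k$ answers is a finite list $\mathcal E$ of edges $e=(u_e,v_e)$ on a vertex set, each with a set of forbidden pairs $(a,a')\in\{1,\dots,k\}^2$. Loops and repeated edges are allowed. A *strategy* of dimension $N$ gives each vertex $u$ projections $E^u_1,\dots,E^u_k$ on $\mathbb R^N$ that sum to $I$. Its *loss* is
$$\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\ \sum_{(a,a')\text{ forbidden on }e}\tau(E^{u_e}_aE^{v_e}_{a'}).$$
Strategies of dimension one are assignments of answers to vertices. A complex strategy gives a real one of twice the dimension and the same loss.

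There are constants $k$ and $\gamma>0$ for which the following known results hold.

**Fact 1** ([5, Theorem 6.10]; see [6, Section 1 and Theorem 2.2]). *From a Turing machine one can compute a game with $k$ answers such that the infimum of the loss over all strategies is $0$ if the machine halts, and at least $\gamma$ otherwise.*

The strategies above are the synchronous strategies of those references. Rational question probabilities are represented by repeating edges.

**Fact 2** (the PCP theorem [17]). *It is NP-hard to distinguish games with $k$ answers that have an assignment of loss $0$ from those in which every assignment has loss at least $\gamma$.*

## 3 Universality of the ITM Model

### 3.1 Explicit Form of the ITM near a White Source

Fix a nontrivial setting, and define
$$f(t)=w\log(1+t)-\log(1+bt),\qquad\lambda=f'(1),\qquad\omega=-f''(1).$$
Both $\lambda$ and $\omega$ are positive. Let $\kappa=(w-1)/(2w)$ under orthonormality, and $\kappa=\lambda^2/(2w\omega)$ under the energy constraint. In both cases $\kappa>0$.

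Split $\mathbb R^n$ into $\ell$ *layers* of dimension $q$, and give layer $x$ an integer $h_x$, with the $h_x$ distinct. Choose rational $q\times q$ matrices $L_x=L_x^T$, and $T_{xy}=T_{yx}^T$ for $x\ne y$. For projections $P_1,\dots,P_\ell$ on $\mathbb R^q\otimes\mathbb R^N$, let
$$\Gamma(P)=\sum_x\tau(L_xP_x)+\sum_{x<y}\|P_xT_{xy}-T_{xy}P_y\|_2^2.\tag{2}$$
Here and below, coefficient matrices are tensored with $I_N$ without comment.

Let $H=\mathrm{diag}(h_xI_q)$ and $L=\mathrm{diag}(L_x)$. Let $W$ be symmetric, with zero diagonal blocks and $W_{xy}=(h_x-h_y)T_{xy}$ for $x<y$. For rational $\varepsilon>0$, put $K=\varepsilon W+\varepsilon^2L$, $\delta=\varepsilon^3$, and
$$A=I+\frac2w\big(\delta H+\kappa\delta^2(K-H^2)\big),\qquad B=bI+(1+b)\delta H.\tag{3}$$

**Lemma 1.** *There is a constant $C$, depending only on the setting, the $h_x$, and a bound on $\|L_x\|$ and $\|T_{xy}\|$, with the following property. For $\varepsilon<1/C$ the source (3) is admissible, and for all $q$ and $N$:*

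*(a) Every feasible $\Phi$ with $M\le nN$ rows satisfies*
$$2\,\mathcal{ITM}(\Phi)\le Mf(1)+qN\big(\kappa\varepsilon^8\max_P\Gamma(P)+C\varepsilon^9\big).$$

*(b) If $\sum_x\operatorname{rank}P_x=nN/2$ and $\sum_xh_x\operatorname{rank}P_x=0$, then some feasible $\Phi$ with $M=nN/2$ rows satisfies*
$$2\,\mathcal{ITM}(\Phi)\ge Mf(1)+qN\big(\kappa\varepsilon^8\Gamma(P)-C\varepsilon^9\big).$$

### 3.2 Embedding of Quadratic Programs

A *quadratic program of size $r$ and order $q$* is a function
$$F(P_1,\dots,P_r)=c+\sum_{i=1}^r\tau(G_iP_i)+\sum_{t=1}^r\tau(G'_tP_{i_t}G''_tP_{j_t})$$
of $r$ projections on $\mathbb R^q\otimes\mathbb R^N$. The number $c$ and the $q\times q$ coefficient matrices are rational, with norm at most $r$. Let $F_N$ be the maximum of $F$ for a given $N$, and let $F_\infty=\sup_NF_N$.

**Theorem 1.** *Fix a nontrivial setting and an integer $r$. From a rational $\zeta>0$ one can compute constants $c_0$ and $c_1>0$ with the following property. From any quadratic program of size $r$ and order $q$, one can construct an admissible source with $n=4r^2q$ and $m=n/2$ such that*
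$$|V_N-c_0-c_1F_N|\le c_1\zeta\qquad\text{for all }N\in\{1,2,\dots,\infty\}.$$
*For fixed $\zeta$, the construction takes polynomial time.*

## 4 Theoretical Analysis

In the main result the dimension is fixed and the accuracy varies.

**Theorem 2.** *There is an even integer $n_0$ such that the following holds in every nontrivial setting, with $m=n_0/2$. No algorithm, given an admissible source of dimension $n_0$ and a rational $\zeta>0$, returns $V_\infty$ within $\zeta$.*

*Consequently, no computable function $N(\zeta)$ satisfies $\max_{N\le N(\zeta)}V_N\ge V_\infty-\zeta$ for all such sources and all rational $\zeta>0$.*

In the second result the accuracy is fixed and the dimension varies.

**Theorem 3.** *In every nontrivial setting there is $\zeta_0>0$ such that, over admissible sources of arbitrary even dimension $n$ with $m=n/2$:*

*(a) no algorithm returns $V_\infty$ within $\zeta_0$;*

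*(b) it is NP-hard to compute $V_1$ within $\zeta_0$.*

The last theorem treats the remaining values of $\beta$ considered in [1], and bounds the gain from joint measurement.

**Theorem 4.** *Let the source be jointly Gaussian and $1\le m\le n$.*

*(a) Under the energy constraint with $\beta\ge1$, we have $V_\infty=0$. Under orthonormality with $\beta=0$, we have $V_\infty=V_1$.*

*(b) Under orthonormality with $\beta<0$,*
$$V_1\le V_\infty\le\min\Big\{2V_1,\ V_1+\frac{1-\beta}2\Big\}.$$

### 4.1 Discussion

A waterfilling rule, or any finite-dimensional optimization that can be evaluated numerically, would give an algorithm for $V_\infty$. Theorem 2 excludes such a characterization, even one designed for the single dimension $n_0$. Under orthonormality, Theorems 3(a) and 4(b) show that the best accuracy attainable for all Gaussian sources is a positive, finite number of nats per measurement.

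The reason is that the problem involves three quadratic forms: $A$, $B$, and the identity in the constraint. Each classical case involves only two, which can be diagonalized together. For the source (3), a good design selects a subspace of the block in each layer. The third form couples these subspaces through the angles between them, and the best subspaces need not share a common basis.

Theorem 4 of [1] asserts that for $\beta<0$ the optimal orthonormal rows span generalized eigenvectors of $(A+I,B+I)$. Its proof identifies eigenvectors from the fact that a compression of a matrix is diagonal, which does not follow when $m<n$. We do not use that assertion. The two endpoint formulas of that theorem are unaffected.

Our results are worst-case. The dimension $n_0$ is large and $\zeta_0$ is small, and we have not estimated either. Theorem 2 concerns $V_\infty$ as a function of the source, and does not exhibit one rational source whose value is an uncomputable number.

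## 5 Examples and Applications

### 5.1 A Three-Dimensional Source

Joint measurement already helps for $n=3$. Take $\beta=-1$ with orthonormality, $q=1$, $h=(-1,0,1)$, $L=0$, and all $T_{xy}=-1$. Then
$$\Gamma=\sum_{x<y}\|P_x-P_y\|_2^2.$$
For $N=1$ this counts the edges in a cut of a triangle, so it is at most $2$. For $N=2$, three lines at angles of $60^\circ$ give $9/4$, the familiar vector solution of that cut problem.

By Lemma 1, three joint measurements of two samples exceed every division of three measurements between the samples by at least $\varepsilon^8/16-O(\varepsilon^9)$.

### 5.2 Discrete Class Labels

The first signal model of [1] has a finite label $X$. We define $V_\infty$ for it by the same mutual informations.

**Corollary 1.** *Theorems 2 and 3(a) also hold for finite Gaussian mixtures $Y|X=i\sim\mathcal N(\mu_i,B)$ with rational parameters, where the number of classes is part of the input.*

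### 5.3 A Secrecy Capacity

Suppose a transmitter sends vectors in $\mathbb R^n$. A receiver and an eavesdropper see them in memoryless Gaussian noise of covariances $A^{-1}\prec B^{-1}$, respectively. In a code of length $N$, require that the mean energy be at most $mN$ and that the codewords span at most $mN$ dimensions. Encoders and decoders are otherwise arbitrary.

**Corollary 2.** *The weak secrecy capacity under these two constraints is $mV_\infty$, evaluated at $\beta=0$ with the energy constraint. It is therefore an uncomputable function of $(A,B)$ for $n=n_0$ and $m=n_0/2$.*

## 6 Conclusions

Constrained Gaussian measurement design can simulate quadratic optimization over noncommuting projections. In every nontrivial setting, its long-block optimum is uncomputable in a fixed dimension, and its one-sample optimum is NP-hard to approximate when the dimension varies. The smallest dimension in which uncomputability occurs remains open, as does the corresponding question for Poisson measurements.

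## Appendix A: Proofs of Theorems

### Proof of Lemma 1

The constant $C$ may change from line to line. It and all $O(\cdot)$ terms have the dependence stated in the lemma. Since $A-I$ and $B-bI$ have norm $O(\delta)$, the source is admissible for small $\varepsilon$. For a projection $\Pi$ on $\mathbb R^n\otimes\mathbb R^N$, define
$$J(\Pi)=\mathrm{tr}\,\Pi(K-H^2)+\mathrm{tr}(\Pi H\Pi H)=\mathrm{tr}(\Pi K)-\tfrac12\|\Pi H-H\Pi\|_F^2.$$

*Step 1: expansion of the metric.* Let $u_A(t)=2t/(1+t)$, $u_B(t)=(1+b)t/(1+bt)$, and $\psi=u_A-u_B$. These functions are bounded and Lipschitz on $[0,\infty)$. They vanish at $0$, and $u_A(1)=u_B(1)=1$.

Factor $\det(I+Q)$ and $\det(I+bQ)$ out of the two determinants in (1), and expand the logarithms. Uniformly in $Q\succeq0$,
$$2\,\mathcal{ITM}=\mathrm{tr}f(Q)+\delta\,\mathrm{tr}\big(H\psi(Q)\big)+\delta^2\,\Xi(Q)+O(\delta^3qN),\tag{4}$$
where
$$\Xi(Q)=\kappa\,\mathrm{tr}\big(u_A(Q)(K-H^2)\big)-\frac1{2w}\mathrm{tr}\big[(u_A(Q)H)^2\big]+\frac12\mathrm{tr}\big[(u_B(Q)H)^2\big].$$
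Under orthonormality, $Q=\Pi$ is an arbitrary projection of rank $M$, and (4) becomes
$$2\,\mathcal{ITM}=Mf(1)+\kappa\delta^2J(\Pi)+O(\delta^3qN).\tag{5}$$

*Step 2: the energy constraint.* Because $1/(1+t)>b/(1+bt)$, the inequality $f'(t)\ge0$ implies $f''(t)<0$. Hence $f'-\lambda$ vanishes only at $t=1$, where it passes from positive to negative. With $d(t)=\min(1,|t-1|)$, it follows that
$$\varphi(t):=f(t)-f(1)-\lambda(t-1)\le-d(t)^2/C.$$
Write $\sigma=\psi'(1)$ and $\bar b=b/(1+b)$. Then $\lambda=w/2-\bar b$, $\omega=w/4-\bar b^2$ and $\sigma=\bar b-1/2$. These values give
$$\frac{w-1}{2w}+\frac{\sigma^2}{2\omega}=\frac{\lambda^2}{2w\omega}=\kappa.\tag{6}$$

For a feasible $\Phi$, take orthonormal eigenvectors $e_1,\dots,e_M$ of $Q$ whose span contains its range. Let $t_j$ be their eigenvalues, let $\Pi$ be the projection onto their span, and put $\eta_j=e_j^THe_j$. Comparing $u_A(Q)$ and $u_B(Q)$ with $\Pi$ in trace norm gives $\Xi(Q)\le\Xi(\Pi)+C\sum_jd(t_j)$. Since $\sum_jt_j\le M$, (4) implies
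$$2\,\mathcal{ITM}\le Mf(1)+\delta^2\Xi(\Pi)+\sum_j\big[\varphi(t_j)+\delta\eta_j\psi(t_j)+C\delta^2d(t_j)\big]+O(\delta^3qN).$$
As $|\psi|\le Cd$, a bracket is nonpositive unless $t_j-1=O(\delta)$. In that case it equals
$$-\tfrac\omega2(t_j-1)^2+\delta\eta_j\sigma(t_j-1)+O(\delta^3)\le\frac{\delta^2\sigma^2\eta_j^2}{2\omega}+O(\delta^3).$$
Also $\sum_j\eta_j^2\le\mathrm{tr}(\Pi H\Pi H)$. By (6), the right side of (5) is therefore an upper bound on $2\,\mathcal{ITM}$.

Conversely, let $\Pi$ have rank $M$. Put $\bar h=\mathrm{tr}(\Pi H)/M$ and
$$Q=\Pi+\frac{\delta\sigma}\omega(\Pi H\Pi-\bar h\Pi).$$
This matrix is positive semidefinite, with rank and trace $M$, so it comes from a feasible $\Phi$. The first two terms of (4) sum to
$$Mf(1)+\frac{\delta^2\sigma^2}{2\omega}\big(\mathrm{tr}(\Pi H\Pi H)-M\bar h^2\big)+O(\delta^3qN).$$
Hence this design satisfies (5) whenever $\bar h=O(\varepsilon^2)$.

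*Step 3: an upper bound on $J$.* Write $\Pi_{xy}$ for the blocks of $\Pi$, and put
$$z=\sum_{x\ne y}\|\Pi_{xy}\|_F^2,\qquad s=\tfrac12\|\Pi H-H\Pi\|_F^2=\sum_{x<y}(h_x-h_y)^2\|\Pi_{xy}\|_F^2\ge\frac z2.$$
From $\Pi^2=\Pi$ we obtain $\sum_x\mathrm{tr}(\Pi_{xx}-\Pi_{xx}^2)=z$. Round the eigenvalues of $\Pi_{xx}$ to $0$ or $1$, and call the result $P_x$. Set $P=\mathrm{diag}(P_x)$, $P^\perp=I-P$ and $\Delta=\Pi-P$. Since $\min(t,1-t)\le2t(1-t)$ on $[0,1]$,
$$\sum_x\|\Pi_{xx}-P_x\|_1\le2z,\qquad\|\Delta\|_F^2\le2z.$$
Any two projections satisfy $P\Delta P=-P\Delta^2P$ and $P^\perp\Delta P^\perp=P^\perp\Delta^2P^\perp$. Thus $\|P\Delta P+P^\perp\Delta P^\perp\|_1\le2z$.

Define $R_{xy}=P_xT_{xy}P_y^\perp+P_x^\perp T_{xy}P_y$ and $\rho^2=\sum_{x<y}\|R_{xy}\|_F^2$. Then $\|R_{xy}\|_F=\|P_xT_{xy}-T_{xy}P_y\|_F$, so
$$\rho^2+\mathrm{tr}(PL)=qN\,\Gamma(P).$$
Using $\mathrm{tr}(PW)=0$, we find
$$\mathrm{tr}(\Pi W)=\mathrm{tr}(\Delta W)\le2\sum_{x<y}(h_x-h_y)\,\mathrm{tr}(\Pi_{xy}^TR_{xy})+Cz\le2\rho\sqrt s+Cs.$$
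We also have $\mathrm{tr}(\Pi L)\le\mathrm{tr}(PL)+Cs$. Maximizing over $s$ gives
$$J(\Pi)\le2\varepsilon\rho\sqrt s-(1-C\varepsilon)s+\varepsilon^2\mathrm{tr}(PL)\le\varepsilon^2qN\big(\Gamma(P)+C\varepsilon\big).$$
Together with Steps 1 and 2, this proves (a).

*Step 4: a lower bound on $J$.* Given the $P_x$, define $P$, $R_{xy}$ and $\rho$ as above. Let $Z$ be symmetric, with zero diagonal blocks and $Z_{xy}=R_{xy}/(h_x-h_y)$ for $x<y$. Then $PZP=P^\perp ZP^\perp=0$. The antisymmetric matrix $S=ZP-PZ$ therefore satisfies $SP-PS=Z$, and
$$\Pi=e^{\varepsilon S}Pe^{-\varepsilon S}=P+\varepsilon Z+O(\varepsilon^2)$$
in operator norm. Substitution gives
$$J(\Pi)=\varepsilon^2\big(2\rho^2+\mathrm{tr}(PL)-\rho^2\big)+O(\varepsilon^3qN)=\varepsilon^2qN\big(\Gamma(P)+O(\varepsilon)\big).$$
Under the hypotheses of (b), $\Pi$ has rank $nN/2$ and $\mathrm{tr}(PH)=\mathrm{tr}(ZH)=0$. Hence $\bar h=O(\varepsilon^2)$, and (5) proves (b). □

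### Proof of Theorem 1

Use $4r^2$ layers $(i,s)$, with $1\le i\le r$ and $1\le s\le4r$. Call a family of layer projections *consistent* if $P_{(i,s)}=P_i$ for odd $s$ and $P_{(i,s)}=I-P_i$ for even $s$.

Choose distinct integers $h$ so that layers $(i,4t-3)$ and $(i,4t-1)$ have opposite values, as do $(i,4t-2)$ and $(i,4t)$. Every consistent family then satisfies the hypotheses of Lemma 1(b).

Couple consecutive layers $(i,s)$ and $(i,s+1)$ by $T=I$. Since $\|P-P'\|_2^2=1-\|P+P'-I\|_2^2$, these couplings contribute $r(4r-1)-\eta^2$ to (2), where
$$\eta^2=\sum_{i}\sum_{s<4r}\|P_{(i,s)}+P_{(i,s+1)}-I\|_2^2.$$

Let $\theta>0$ be small and rational. For the $t$th bilinear term of $F$, put $T_\pm=(G_t'^T\pm G''_t)/2$. Couple layer $(i_t,4t-3)$ to $(j_t,4t-1)$ by $\theta T_-$, and to $(j_t,4t)$ by $\theta T_+$. No pair of layers is used twice, and all other couplings are zero. For projections $P$ and $P'$,
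$$\|PT-TP'\|_2^2=\tau(TT^TP)+\tau(T^TTP')-2\tau(T^TPTP').$$
On a consistent family, the two couplings thus contribute $2\theta^2\tau(G'_tP_{i_t}G''_tP_{j_t})$, plus $\theta^2$ times an affine function of the $P_i$.

Any affine function of this form can be produced by $L_{(i,1)}$ and $L_{(i,2)}$, since those layers carry $P_i$ and $I-P_i$. We may therefore choose the $L_x$, with norm $O(\theta^2)$, so that
$$\Gamma=r(4r-1)-\eta^2+2\theta^2\tilde F,$$
where $\tilde F=F$ on consistent families. The function $\tilde F$ is Lipschitz in $\|\cdot\|_2$, with a constant that depends only on $r$.

An arbitrary family is within $O(\eta)$ of the consistent family with $P_i=P_{(i,1)}$. Hence
$$\Gamma\le r(4r-1)+2\theta^2F_N-\eta^2+C\theta^2\eta\le r(4r-1)+2\theta^2F_N+O(\theta^4),$$
while some consistent family attains $r(4r-1)+2\theta^2F_N$.

Apply Lemma 1 with $\varepsilon=\theta^4$ and $M=2r^2qN$. We obtain $V_N=c_0+c_1\big(F_N+O(\theta^2)\big)$, where
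$$c_0=\frac{f(1)}2+\frac{\kappa\varepsilon^8(4r-1)}{4r},\qquad c_1=\frac{\kappa\varepsilon^8\theta^2}{2r^2}.$$
The error constant depends only on the setting and $r$. Choose $\theta$ so that the error is at most $\zeta$. The case $N=\infty$ follows by taking suprema. □

### Proof of Theorem 2

We encode each game of Fact 1 in a quadratic program of fixed size and order. Number the vertices $0,\dots,g-1$, with $g\ge2$. The idea is to lay the game out on a $g\times g$ grid, and to store its description in the binary digits of a fixed number of coefficients.

*Step 1: a system of equations.* Number the grid sites $(u,v)$ by $s=u+gv$ modulo $g^2$. We use $k^2+1$ binary patterns on the sites. One marks the diagonal. For each pair $(a,a')$, another marks the sites $(u,v)$ at which some edge $(u,v)$ forbids $(a,a')$. For a pattern $\chi$, put
$$x_s=\sum_{t\ge0}\chi_{s+t}2^{-t-1}\in[0,1].$$
Then $x_{s+1}=2x_s-\chi_s$. Each $x_s$ is rational with an odd denominator, so $x_s\ne1/2$.

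The unknowns are square matrices of a common size, and there are three groups of equations.

*(i) Grid.* For $i=1,2$, take an orthogonal $U_i$, a projection $e_i$, and $0\preceq Z_i\preceq I$. Require that each of $U_1,Z_1$ commute with each of $U_2,Z_2$, and that
$$Z_ie_i=(1-1/g)e_i,\qquad U_i^TZ_iU_i=Z_i+I/g-e_i.$$
Abbreviate $R=U_1(I-e_1)+U_1U_2e_1$.

*(ii) Patterns.* For each pattern, take a projection $S$ and a matrix $0\preceq D\preceq I$, with
$$SD=DS,\qquad DR=R(2D-S),\qquad De_1e_2=x_{g^2-1}e_1e_2.$$
Write $S_{\rm diag}$ and $S_{aa'}$ for these projections.

*(iii) Game.* Take two families of projections $(E_a)$ and $(E'_a)$, each summing to $I$ and commuting with $Z_1$ and $Z_2$. Require
$$E_aU_2=U_2E_a,\qquad E'_aU_1=U_1E'_a,$$
$$(E_a-E'_a)S_{\rm diag}=0,\qquad E_aE'_{a'}S_{aa'}=0.$$

Now write each projection as $(I+O)/2$, with $O$ orthogonal and $O=O^T$. Write each $Z_i$ and $D$ as $(2I+O+O^T)/4$, with $O$ orthogonal. Every $0\preceq D\preceq I$ has this form after tensoring with $I_2$: take $O$ to be a plane rotation over each eigenvector.

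The result is a system of polynomial equations in orthogonal matrices and their transposes. The number of unknowns, the number of equations, the degree and a bound on the rational coefficients depend only on $k$.

*Step 2: the quadratic program.* Consider all words in the unknowns and their transposes, up to the degree of the system. For each nonempty word $\alpha=\alpha'o$ with last letter $o$, introduce a projection $P_\alpha$ on $\mathbb R^3\otimes\mathbb R^N$. Put $O_\alpha=3(P_\alpha)_{13}$ and $O_\emptyset=I$. Impose the linear equations
$$3(P_\alpha)_{ii}=I,\qquad3(P_\alpha)_{12}=O_{\alpha'},\qquad3(P_\alpha)_{23}=O_o,\qquad O_{o^T}=O_o^T.\tag{7}$$
Also impose the equations of Step 1, with each word $\alpha$ replaced by $O_\alpha$. These too are linear in the blocks of the projections.

Let $F$ be minus the sum of the squared $\|\cdot\|_2$ norms of all residuals. The normalized trace of a product of two blocks has the form $3\tau(G'P_\alpha G''P_{\tilde\alpha})$, with $G',G''$ matrix units. So $F$ is a quadratic program of order $3$, whose size $r_0$ depends only on $k$. We claim that $F_\infty=0$ if the machine halts, and $F_\infty<0$ otherwise.

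*Step 3: halting machines.* Take a strategy of dimension $N'$, and work on $\mathbb R^g\otimes\mathbb R^g\otimes\mathbb R^{N'}\otimes\mathbb R^2$. Let $U_1$ and $U_2$ shift the two grid coordinates cyclically. At site $(u,v)$, with number $s$, set
$$Z_1=u/g,\quad Z_2=v/g,\quad D=x_s,\quad S=\chi_s,\quad E_a=E^u_a,\quad E'_a=E^v_a.$$
Let $e_1$ and $e_2$ indicate $u=g-1$ and $v=g-1$. Let $O_\alpha$ be the value of the word $\alpha$, and let $P_\alpha=\frac13\Psi^T\Psi$ with $\Psi=[I\ \ O_{\alpha'}\ \ O_\alpha]$.

Every equation then holds exactly, except $E_aE'_{a'}S_{aa'}=0$. The squared residuals of those equations sum to at most $|\mathcal E|$ times the loss. Hence $F_\infty=0$ when the machine halts.

*Step 4: the converse.* Suppose $F_\infty=0$. Take a sequence of solutions whose residuals tend to zero. Pass to the tracial ultraproduct $\mathcal M$ of the corresponding complex matrix algebras, that is, bounded sequences modulo those whose $\|\cdot\|_2$ norm tends to zero along a free ultrafilter. This is a von Neumann algebra with a faithful trace $\tau$. All the linear equations hold exactly in $\mathcal M$, with transposes read as adjoints.

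By (7), the $(1,3)$ entry of $P_\alpha^2=P_\alpha$ gives $O_\alpha=O_{\alpha'}O_o$. For a one-letter word, the $(1,1)$ entry gives $O_oO_o^*=I$. The letters are therefore unitary, and (i)–(iii) hold in $\mathcal M$.

Consider (i), dropping the index $i$. Let $z_u$ be the spectral projection of $Z$ at $u/g$. The first equation gives $e\le z_{g-1}$, and the trace of the second gives $\tau(e)=1/g$. From $ZU=U(Z+I/g-e)$ we obtain
$$UeU^*\le z_0,\qquad Uz_uU^*\le z_{u+1}\quad(0\le u\le g-2).$$
The $g$ mutually orthogonal projections $z_u$ thus have trace at least $1/g$ each. So they sum to $I$, these inequalities are equalities, and $e=z_{g-1}$.

The site projections $p_{uv}=z^{(1)}_uz^{(2)}_v$ therefore sum to $I$, and $U_1,U_2$ permute them by the two shifts. Index them also by $s=u+gv$. Then $R$ is unitary and $Rp_sR^*=p_{s+1}$.

Next consider (ii), and suppose $Dp_s=x_sp_s$. This is given for $s=g^2-1$. We have $0\preceq2D-S=R^*DR\preceq I$, and $S$ commutes with $D$. On the eigenspace of $D$ at $x_s\ne1/2$, these conditions force $S=\chi_s$. Hence $Sp_s=\chi_sp_s$, and
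$$DRp_s=R(2D-S)p_s=x_{s+1}Rp_s.$$
It follows that $Dp_{s+1}=x_{s+1}p_{s+1}$. By induction, $S=\sum_s\chi_sp_s$ for every pattern.

Finally, let $U_{uv}=U_1^uU_2^v$, and define
$$\hat E^u_a=U_{uv}^*E_ap_{uv}U_{uv},\qquad\hat E'^v_a=U_{uv}^*E'_ap_{uv}U_{uv}.$$
By the commutation relations, the first expression does not depend on $v$, and the second does not depend on $u$. Each family consists of projections that sum to $p_{00}$. The diagonal pattern gives $\hat E^u_a=\hat E'^u_a$. The other patterns then give $\hat E^u_a\hat E^v_{a'}=0$ whenever an edge $(u,v)$ forbids $(a,a')$.

A finite family of mutually orthogonal projections in $\mathcal M$ lifts to such families of matrices, and the lift of their sum may be prescribed. This is the standard lifting property of tracial ultraproducts. Lift $p_{00}$, and then lift each family $(\hat E^u_a)_a$ below it. Since $\tau(p_{00})=g^{-2}>0$, we obtain finite-dimensional strategies of arbitrarily small loss. By Fact 1 the machine halts, which proves the claim.

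*Step 5: conclusion.* Let $n_0=12r_0^2$. By Theorem 1, an algorithm for $V_\infty$ in dimension $n_0$ would compute $F_\infty$ to any accuracy. It would then eventually certify $F_\infty<0$ for every machine that does not halt. Running the machine in parallel would decide the halting problem.

A computable function $N(\zeta)$ as in the statement would give such an algorithm, because each $V_N$ is computable. □

### Proof of Theorem 3

We encode a game in a quadratic program of fixed size and growing order, while keeping a constant gap.

We use the following consequence of Selberg's theorem [18, Sections 4.3–4.4]. There is an absolute constant $C$ such that, for every prime $p$, every orthogonal representation $\pi$ of $SL_2(\mathbb F_p)$ and every vector $z$,
$$\|z-\bar z\|\le C\max_{t=1,2}\|\pi(s_t)z-z\|.\tag{8}$$
Here $\bar z$ is the average of $z$ over the group, and $s_1,s_2$ are the two elementary matrices with off-diagonal entry $1$.

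*Step 1: four symmetries.* Let $\mathcal D=\mathcal E\times\{0,1\}$ be the set of edge ends, and let $\nu(x)$ be the vertex at end $x$. Take $d=p+1\ge2|\mathcal D|$, with $p$ prime. On $\mathbb R^{\mathcal D}\otimes\mathbb R^d$, define four signed permutation matrices:

- $g_1$ and $g_2$ act on $\mathbb R^d$ as $s_1$ and $s_2$ act on the projective line over $\mathbb F_p$.
- $g_3$ acts over the $j$th coordinate of $\mathbb R^d$ by multiplying end $x$ by the entry $(x,j\bmod d')$ of a Hadamard matrix of order $d'$, where $|\mathcal D|\le d'<2|\mathcal D|$.
- $g_4$ acts over the $j$th coordinate as $\varsigma^j$, where $\varsigma$ is a permutation of $\mathcal D$ whose cycles are the sets $\nu^{-1}(u)$.

Let $\mathcal A$ be the algebra of block-diagonal matrices on $\mathbb R^{\mathcal D}\otimes\mathbb R^d\otimes\mathbb R^N$ whose block at end $x$ has the form $I_d\otimes Z_{\nu(x)}$. Its elements commute with every $g_t$. We claim, conversely, that for $\|Z\|\le1$ and an absolute constant $C$,
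$$\operatorname{dist}_2(Z,\mathcal A)\le C\xi,\qquad\xi=d^{-1/2}+\sum_{t=1}^4\|g_tZg_t^T-Z\|_2.\tag{9}$$

Apply (8) to the conjugation action. The action on the projective line is doubly transitive, so the group average of $Z$ is $Z'\otimes I_d+Z''\otimes\Omega$. Here $\Omega$ projects onto the constant vectors, $Z'$ and $Z''$ act on the other two factors, and $\|Z''\|\le2$. The second term has $\|\cdot\|_2$ norm at most $2d^{-1/2}$. Thus $Z$ is within $C\xi$ of $Z'\otimes I_d$.

Conjugation by $g_3$ multiplies the block $Z'_{xy}$ by a sign that depends on $j$. For $x\ne y$, this sign is $-1$ for half of the $j$ in each period, and so for at least $d/4$ values of $j$. The blocks with $x\ne y$ therefore have total norm at most $C\xi$, and we discard them.

On a cycle of $\varsigma$ of length $c\le d$, each shift occurs for at least $d/(2c)$ values of $j$. The squared change under conjugation by $g_4$ is thus at least the mean squared deviation of the blocks $Z'_{xx}$ from their cycle averages. Replacing them by these averages proves (9).

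*Step 2: the program.* Let $\Theta_{aa'}$ send end $(e,1)$ to end $(e,0)$ when $e$ forbids $(a,a')$, and send all other ends to zero. It acts as the identity on $\mathbb R^d$. For projections $P_1,\dots,P_k$, put
$$-F=\Big\|\sum_aP_a-I\Big\|_2^2+\sum_{a\ne a'}\|P_aP_{a'}\|_2^2+\sum_{a,t}\|g_tP_ag_t^T-P_a\|_2^2+\sum_{a,a'}\|P_a\Theta_{aa'}P_{a'}\|_2^2.$$
This is a quadratic program of order $|\mathcal D|d$, whose size depends only on $k$. Strategies of dimension $N$ correspond to families of projections in $\mathcal A$ that sum to $I$. For such a family, $-F$ is half the loss.

*Step 3: rounding.* Let $F(P)=-\eta^2$. Write $\approx$ for equality up to $C_k(\eta+d^{-1/2})$ in $\|\cdot\|_2$, where $C_k$ depends only on $k$.

By (9), there is a symmetric $O\in\mathcal A$ with $O\approx\sum_aaP_a$. Then $(O-aI)P_a\approx0$. Round the eigenvalues of $O$ to the nearest element of $\{1,\dots,k\}$, and let $\hat E_a\in\mathcal A$ be the resulting spectral projections. We have
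$$\|(I-\hat E_a)P_a\|_2\le2\|(O-aI)P_a\|_2,$$
and hence
$$\hat E_a\approx\sum_{a'}\hat E_aP_{a'}\approx\sum_{a'}\hat E_a\hat E_{a'}P_{a'}=\hat E_aP_a\approx P_a.$$
The $\hat E_a$ therefore define a strategy of the same dimension $N$, with loss at most $C_k(\eta^2+1/d)$.

Choose $d$ also at least $2C_k/\gamma$, and put $\gamma'=\gamma/(2C_k)$. If every strategy of dimension $N$ has loss at least $\gamma$, then $F_N\le-\gamma'$.

*Step 4: conclusion.* Apply Theorem 1 with $\zeta=\gamma'/4$. The two cases of Fact 1 give, respectively,
$$V_\infty\ge c_0-c_1\gamma'/4\qquad\text{and}\qquad V_\infty\le c_0-3c_1\gamma'/4.$$
These constants do not depend on the game, so (a) holds with $\zeta_0=c_1\gamma'/5$.

By Bertrand's postulate we may take $d=O(|\mathcal D|)$, so the construction takes polynomial time. The same argument with $N=1$ and Fact 2 proves (b). □

### Proof of Theorem 4

For $\beta\ge1$, data processing gives $\mathcal{ITM}\le0$, and $\Phi=0$ attains this value.

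Under orthonormality, put $A'=A+I$ and $B'=B+I$. By eigenvalue interlacing, the maximum of $2I(X^N;\tilde Y)$ is the sum of the logarithms of the $mN$ largest generalized eigenvalues of $(A'\otimes I_N,B'\otimes I_N)$. This is $N$ times the one-sample maximum, which proves (a).

The same holds for $I(Y^N;\tilde Y)$, with $I$ in place of $B'$. For $\beta<0$, the ITM is thus a sum of two nonnegative terms, each of which is at most $mNV_1$. Hence $V_\infty\le2V_1$.

For the additive bound we adapt the rounding of [16]. For $\Psi$ of full row rank, define
$$\Upsilon(\Psi)=w\log\det(\Psi A'\Psi^T)-\log\det(\Psi B'\Psi^T)-(w-1)\log\det(\Psi\Psi^T).$$
This depends only on the row space, and it equals $2\,\mathcal{ITM}$ for an orthonormal basis of that space.

Let $\nu(z)=(z^TB'z)^{1/w}(z^Tz)^{1-1/w}$. If every row of $\Psi$ has $\nu=1$, Hadamard's inequality gives
$$\Upsilon(\Psi)\ge w\log\det(\Psi A'\Psi^T),$$
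with equality when the rows are orthogonal for both $B'$ and $I$. Choose such a basis $\Phi$ for an optimal design on $N$ samples.

Cut each row of $\Phi$ into $N$ pieces $z\in\mathbb R^n$, one for each sample. Hölder's inequality gives $\sum_z\nu(z)\le M$, where the sum is over all pieces. Draw $m$ independent rows of a matrix $\Psi$. Each row equals $z/\sqrt{\nu(z)}$ with probability $\nu(z)/M$, and is zero with the remaining probability.

Let $\mu_i$ be the eigenvalues of $A'\sum_zzz^T/M$, and let $\mathsf e_m$ be their $m$th elementary symmetric polynomial. The Cauchy–Binet formula gives
$$\mathbb E\det(\Psi A'\Psi^T)=m!\,\mathsf e_m.$$
By Fischer's inequality and the concavity of $\log\det$, for every $t>0$,
$$(t/m)^M\det(\Phi A'\Phi^T)\le\det\big(I+\tfrac tm\Phi A'\Phi^T\big)\le\prod_i(1+t\mu_i)^N.\tag{10}$$

In particular, at least $m$ of the $\mu_i$ are positive. Choose $t$ with $\sum_it\mu_i/(1+t\mu_i)=m$, or let $t\to\infty$ if exactly $m$ are positive. Then $t^m\mathsf e_m/\prod_i(1+t\mu_i)$ is the probability that a sum of independent Bernoulli variables equals its mean $m$.

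By [19, Theorem 5], this probability is smallest when the variables are identically distributed. Padding with zero variables and passing to the Poisson limit bounds it below by $e^{-m}m^m/m!$. With (10), we obtain
$$\det(\Phi A'\Phi^T)^{1/N}\le e^m\,\mathbb E\det(\Psi A'\Psi^T).$$
Some outcome therefore has $\Upsilon(\Psi)\ge\Upsilon(\Phi)/N-wm$. This says that $V_1\ge V_N-w/2$. □

### Proof of Corollary 1

Represent an admissible source as $Y=X+\mathcal N(0,B)$, with $X\sim\mathcal N(0,A-B)$. Given a rational $0<\xi<1$, compute a finitely supported rational approximation $X'$, coupled so that $\mathbb E\|X-X'\|^2\le\xi^2n$. Use $X'$ as the class mean.

Only the entropy $h(\tilde Y)$ changes in the ITM. After whitening, $\tilde Y$ is $GX^N$ or $GX'^N$ plus standard Gaussian noise, where $G^TG\preceq B^{-1}$. Call the two densities $p$ and $p'$. Then
$$h(p)-h(p')=D(p'\|p)+\mathbb E_p[-\log p]-\mathbb E_{p'}[-\log p].$$
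By convexity, the divergence is at most $\frac12\mathbb E\|G(X^N-X'^N)\|^2=O(\xi^2nN)$. The remaining difference compares the expectations of one quadratic form, of norm at most $\|B^{-1}\|$, at $X^N$ and $X'^N$. By the Cauchy–Schwarz inequality it is $O(\xi nN)$.

Since $m=n/2$, every $V_N$ changes by $O(\xi)$, uniformly in $n$ and $N$. An algorithm for mixtures would thus contradict Theorem 2, or Theorem 3(a) after halving $\zeta_0$. □

### Proof of Corollary 2

We may take the eavesdropper's output $Y_2$ to be a physically degraded version of the receiver's output $Y_1$. Let $S$ be the random codeword of a code of length $N$. Fano's inequality and the secrecy condition bound $N$ times the rate by $I(S;Y_1|Y_2)+o(N)$.

The second-moment matrix $Q$ of $S$ has rank and trace at most $mN$, so it equals $\Phi^T\Phi$ for a feasible $\Phi$. Gaussian inputs maximize $h(Y_1|Y_2)$ for a given $Q$. Hence $I(S;Y_1|Y_2)$ is at most $\mathcal{ITM}(\Phi)$ at $\beta=0$, which is at most $mNV_\infty$.

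Conversely, fix $N$ and an optimal $\Phi$. Restrict each group of $N$ channel uses to inputs in the row space of $\Phi$. This gives a memoryless Gaussian wiretap channel. For such a channel, $I(S;Y_1)-I(S;Y_2)$ is achievable for every Gaussian input that meets the energy constraint [20]. The input covariance $\Phi^T\Phi$ achieves $mV_N$ per channel use, and the resulting codes satisfy the dimension constraint. The last assertion follows from Theorem 2. □

## References

[1] L. Wang, M. Chen, M. Rodrigues, D. Wilcox, R. Calderbank, and L. Carin, "Information-theoretic compressive measurement design," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, no. 6, 2017.

[2] W. Carson, M. Chen, M. Rodrigues, R. Calderbank, and L. Carin, "Communications-inspired projection design with application to compressive sensing," *SIAM J. Imag. Sci.*, vol. 5, no. 4, pp. 1185–1212, 2012.

[3] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, pp. 165–188, 2005.

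[4] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[5] Y. Dong, H. Fu, A. Natarajan, M. Qin, H. Xu, and P. Yao, "The computational advantage of MIP\* vanishes in the presence of noise," arXiv:2312.04360.

[6] E. Culf and K. Mastel, "RE-completeness of entangled constraint satisfaction problems," arXiv:2410.21223.

[7] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[8] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," arXiv:1601.06101.

[9] H. Fu, C. Miller, and W. Slofstra, "The membership problem for constant-sized quantum correlations is undecidable," arXiv:2101.11087.

[10] Z. Lai, L.-H. Lim, and K. Ye, "Grassmannian optimization is NP-hard," arXiv:2406.19377.

[11] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272.

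[12] T. Ayral, E. Cancès, F. M. Faulstich, L. Lin, and A. Negre, "A quadratic Grassmann manifold optimization problem arising from quantum embedding methods," arXiv:2603.17080.

[13] J. Kempe, A. Kitaev, and O. Regev, "The complexity of the local Hamiltonian problem," *SIAM J. Comput.*, vol. 35, no. 5, pp. 1070–1097, 2006.

[14] T. Cubitt, D. Pérez-García, and M. Wolf, "Undecidability of the spectral gap," *Nature*, vol. 528, pp. 207–211, 2015.

[15] M. Hastings, "Random unitaries give quantum expanders," *Phys. Rev. A*, vol. 76, 032315, 2007.

[16] A. Nikolov, "Randomized rounding for the largest simplex problem," in *Proc. ACM Symp. Theory Comput.*, 2015, pp. 861–870.

[17] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

[18] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*. Basel, Switzerland: Birkhäuser, 1994.

[19] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 27, no. 3, pp. 713–721, 1956.

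[20] T. Liu and S. Shamai, "A note on the secrecy capacity of the multiple-antenna wiretap channel," *IEEE Trans. Inform. Theory*, vol. 55, no. 6, pp. 2547–2553, 2009.
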